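# Stresses in lower dimensional structures: a Dini condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a $k$-rectifiable subset of $\mathbb R^n$ can carry every tangential stress, if it may be braced by an arbitrary structure of finite mass. Stresses are symmetric matrix valued measures whose divergence is a measure. At almost every point of the set there is an alternative. Either the $L^1$ Jones numbers are integrable with respect to $dr/r$, and all tangential stresses are possible, or there is a tangent direction along which no tension or compression is ever transmitted. In particular, some rectifiable curves can carry no force. For curves and two dimensional surfaces we list all the spaces of stresses that occur.

## 1. Introduction

In the theory of optimal light structures a design is a positive measure $\mu$. A state of stress is a symmetric tensor field $\sigma$ such that the divergence of $\sigma\mu$ balances the load. This description treats bars, membranes and bulk material together, and it is the setting of Bouchitté's paper [7]. The vanishing mass problem raised there has since been studied in [3, 6, 15], among other works.

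To handle lower dimensional designs, [7] uses the tangent space $T_\mu(x)$ of [9] and a space $M_\mu(x)$ of admissible stresses. It recalls from [10] that, under a regularity assumption, $M_\mu(x)$ consists of all symmetric tensors on $T_\mu(x)$. It also observes that the displacements dual to these stresses, which have bounded strain, need not be Lipschitz. Together these two points suggest a question. *Given a curve or a surface, which stresses can it carry, if we are free to attach to it any other structure of finite mass?*

The known restrictions involve only first order geometry. After the structure theorem of [12], Arroyo-Rabasa, De Philippis, Hirsch and Rindler [5] proved that the one dimensional part of a divergence free tensor measure is rectifiable, and that on a rectifiable set such a measure is tangential. Without symmetry nothing more can be said: by Alberti and Marchese [2], every integrable tangent vector field on a rectifiable set can be completed to a divergence free measure.

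We show that symmetry, that is, the balance of moments, imposes a further condition. Let $\beta(p,r)$ be the normalized mean distance of a rectifiable set to its best approximating plane in $B(p,r)$. Tolsa [20] proved that $\int_0^1\beta^2\,dr/r$ is finite almost everywhere. The quantity that governs stresses is $\int_0^1\beta\,dr/r$. At almost every point where it is finite, all tangential stresses can be carried. At almost every point where it is infinite, the set behaves like a corrugated sheet and has a direction in which it cannot be loaded. This holds in every dimension and codimension. For two dimensional surfaces it leaves five types of spaces of stresses, and we show that each of them occurs.

The closest earlier results that we know concern scalar functions. In the plane a divergence free stress is the rotated Hessian of an Airy function. Non negative stresses correspond to convex functions, whose creases are $C^2$-rectifiable by Alberti [1]. The exponent one in our condition is that of Uspenskii's theorem [21], which identifies the traces of $W^{2,1}$ on a hyperplane with $B^1_{1,1}$. Jerison and Kenig [16] constructed a $C^1$ domain in which the Dirichlet problem with smooth data has no $W^{2,1}$ solution. Filonov [14] and Costabel [11] built boundaries on which a vanishing trace forces a vanishing normal derivative, and our examples use lacunary series as theirs do.

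The paper is organized as follows. Section 2 defines the bundle of stresses and states the results. Section 3 contains a duality principle and a differentiation lemma with a Dini remainder. The alternative is proved in Section 4. Section 5 constructs the examples and ends with a conjecture for dimensions $k\ge3$, where our list may be incomplete.

## 2. Setting of the problem and the main results.

**Notations.** Throughout, $1\le k<n$. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\xi:z$ for their Euclidean product, and $a\odot b=\frac12(a\otimes b+b\otimes a)$. If $T$ is a subspace of $\mathbb R^n$, then $\mathbb S(T)$ is the space of elements of $\mathbb S^n$ that vanish on $T^\perp$. We set $\mathcal D=C_c^\infty(\mathbb R^n;\mathbb R^n)$ and $e(u)=\frac12(Du+Du^T)$.

The total variation norm of a measure $\lambda$ is $\|\lambda\|$, and $d\lambda/d\mu$ is the density of its absolutely continuous part with respect to $\mu$. Balls are open. Rectifiable sets $E$ are Borel and have finite $\mathcal H^k$ measure, and $T_pE$ is the approximate tangent plane. A function $\omega\ge0$ is called *Dini* if $\omega(r)/r$ is integrable near $r=0$. Standard facts on densities of measures are taken from [18].

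**The bundle of stresses.** A *stress measure* is a finite $\mathbb S^n$-valued measure $\lambda$ on $\mathbb R^n$ for which there is a finite vector measure $F$ with
$$\int e(u):d\lambda=\int u\cdot dF\qquad\text{for all }u\in\mathcal D.\tag{2.1}$$

Let $\mu$ be a finite positive measure. The densities $d\lambda/d\mu$ of stress measures form a subspace of $L^1_\mu$. Choose stress measures $\lambda_i$ whose densities $\sigma_i$ are dense in this subspace, and set
$$S_\mu(p):=\operatorname{span}\{\sigma_i(p):i\ge1\}.$$
Up to null sets, this is the smallest bundle that contains the density of every stress measure. By the chain rule for densities, $S_{\mu'}=S_\mu$ holds $\mu'$-a.e. when $\mu'\ll\mu$. For a $k$-rectifiable set $E$ we write $S_E$ for the bundle of $\mathcal H^k\llcorner E$. The part of $\lambda$ outside $E$ is unrestricted and plays the role of the bracing.

**Flatness.** We set
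$$\beta_E(p,r):=\inf_P\frac1{r^{k+1}}\int_{E\cap B(p,r)}\operatorname{dist}(y,P)\,d\mathcal H^k(y),\qquad J_E(p):=\int_0^1\beta_E(p,r)\,\frac{dr}r,\tag{2.2}$$
where $P$ runs over the affine $k$-planes.

**Theorem 2.1.** *Let $E\subset\mathbb R^n$ be $k$-rectifiable. For $\mathcal H^k$-a.e. $p\in E$ we have $S_E(p)\subset\mathbb S(T_pE)$, and:*

*i) if $J_E(p)<\infty$, then $S_E(p)=\mathbb S(T_pE)$;*

*ii) if $J_E(p)=\infty$, then there is a unit vector $\nu\in T_pE$ such that $\sigma\nu\cdot\nu=0$ for every $\sigma\in S_E(p)$.*

For unit vectors $\nu_1,\dots,\nu_m\in\mathbb R^k$, with $m\ge0$, let
$$V(\nu_1,\dots,\nu_m):=\{\xi\in\mathbb S^k:\ \xi\nu_i\cdot\nu_i=0\text{ for all }i\}.$$
Let $\mathcal V_k$ be the family of these subspaces and of their limits in the Grassmannians of $\mathbb S^k$.

**Theorem 2.2.** *Let $V\in\mathcal V_k$ and let $B\subset\mathbb R^k$ be a ball. There is a real function $f\in W^{1,k+1}(B)$ whose graph $E\subset\mathbb R^{k+1}$, parametrized by $G(x)=(x,f(x))$, satisfies*
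$$S_E(G(x))=DG(x)\,V\,DG(x)^T\qquad\text{for a.e. }x\in B.$$

Such a graph is rectifiable. A part of it of positive measure therefore lies in a $C^1$ hypersurface, which has the same bundle on that part.

**Corollary 2.3.** *Let $E$ be $k$-rectifiable and write $T=T_pE$. If $k=1$, then for a.e. $p$ the space $S_E(p)$ is $\mathbb S(T)$ or $\{0\}$, according as $J_E(p)$ is finite or not. If $k=2$, then for a.e. $p$ it is one of*
$$\mathbb S(T),\qquad \tau\odot T,\qquad \mathbb R\,\tau\odot\tau',\qquad \mathbb R\,\tau\otimes\tau,\qquad\{0\},$$
*where $\tau,\tau'\in T$ are linearly independent. Each case occurs at almost every point of some curve in $\mathbb R^2$, respectively of some surface in $\mathbb R^3$.*

*Proof.* The case $k=1$ is immediate. For $k=2$ we have $V(\nu)=\nu^\perp\odot\mathbb R^2$, so the last four types are exactly the subspaces allowed by Theorem 2.1 ii). The five types correspond to $m=0$, to one direction, to two directions, to two colliding directions, and to three directions. Hence they all belong to $\mathcal V_2$, and Theorem 2.2 applies. ∎

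For instance, the trace free tangential tensors are not on this list. A surface that carries all of them carries every tangential stress.

We now return to the objects of [7]. The bundle $M_\mu$ is the one whose $L^2_\mu$ sections form the closure of
$$\{\sigma\in L^2_\mu(\mathbb R^n;\mathbb S^n):\ \operatorname{div}(\sigma\mu)=v\mu\text{ for some }v\in L^2_\mu\}.$$
Given a finite load $F$, a compact clamped set $\Sigma$ and a stress potential $j^*\ge0$ with $j^*(0)=0$, the compliance is
$$c(\mu)=\inf\Big\{\int j^*(\sigma)\,d\mu:\ \sigma\in L^2_\mu,\ -\operatorname{div}(\sigma\mu)=F\text{ on }\mathbb R^n\setminus\Sigma\Big\}.\tag{2.3}$$

**Corollary 2.4.** *Let $E$ be $k$-rectifiable. The following are equivalent:*

*a) $J_E<\infty$ a.e. on $E$;*

*b) for every integrable field $\sigma$ on $E$ with $\sigma(p)\in\mathbb S(T_pE)$, there is $g\in L^1(\mathbb R^n;\mathbb S^n)$ such that $\sigma\,\mathcal H^k\llcorner E+g\,dx$ is divergence free;*

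*c) there is a finite measure $\mu\ge\mathcal H^k\llcorner E$ such that $M_\mu(p)=\mathbb S(T_pE)$ for $\mathcal H^k$-a.e. $p\in E$.*

*If instead $k=1$, $J_E=\infty$ a.e. and $E\cap\Sigma=\emptyset$, then $c(\mu)=c(\mu\llcorner(\mathbb R^n\setminus E))$ for every finite measure $\mu$ and every finite load.*

*Proof.* The equivalence of a) and b) follows from Theorem 2.1 and Proposition 3.1 below. We always have $M_\mu\subset S_\mu$, so c) implies a). Conversely, let
$$\mu=\mathcal H^k\llcorner E+\sum_ic_i\big(|\lambda_i|+|\operatorname{div}\lambda_i|\big),$$
where the $\lambda_i$ define $S_E$ and the $c_i>0$ are small enough to make $\mu$ finite. Both $\lambda_i$ and its divergence have bounded densities with respect to $\mu$. Hence $M_\mu=S_E$ a.e. on $E$, and a) implies c).

For the last assertion, let $\sigma$ be admissible in (2.3) and let $\varphi\in C_c^\infty(\mathbb R^n\setminus\Sigma)$. Then $\varphi\sigma\mu$ is a stress measure. Its rows are normal $1$-currents, so it vanishes on $\mathcal H^1$-null sets [13, 4.1.21]. By Theorem 2.1 it vanishes on $E$. Thus $\sigma=0$ holds $\mu$-a.e. on $E$. ∎

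**Remark 2.5.** The conclusion on the compliance applies equally to the relaxed potentials of [7], including Michell's. Material placed on such a curve is wasted, whatever the rest of the design. Moreover, the existence of tangent planes does not by itself give the formula for $M_\mu$ recalled in the introduction, even when the structure may be enlarged. We make no claim about the hypotheses under which [10] proves that formula.

## 3. Duality and differentiation on rectifiable sets.

**Wrinkling sequences.** We call $(u_h)\subset\mathcal D$ a *wrinkling sequence* if $\|u_h\|_\infty\to0$ and $\sup_h\|e(u_h)\|_\infty<\infty$.

Let $\rho\ge0$ be a smooth radial mollifier supported in the unit ball, and write $u_t=u*\rho_t$. Put $A=2e(u)-(\operatorname{tr}e(u))I$. Then $\operatorname{div}(Du-A)=0$, while $z\rho(z)$ is the gradient of a test function. Therefore
$$\partial_tu_t(y)=\int Du(y+tz)\,z\,\rho(z)\,dz=\int A(y+tz)\,z\,\rho(z)\,dz,\qquad |\partial_tu_t|\le C\|e(u)\|_\infty.\tag{3.1}$$

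The next statement is the symmetric counterpart of known results for vector measures [2, 4, 8]. Its proof follows the same ideas, with (3.1) in place of the Lipschitz bound.

**Proposition 3.1.** *Let $\mu$ be a finite positive measure.*

*i) If $z\in L^\infty_\mu(\mathbb R^n;\mathbb S^n)$ is a.e. orthogonal to $S_\mu$, there is a wrinkling sequence with $\|e(u_h)\|_\infty\le\|z\|_\infty$ and $e(u_h)\to z$ in $L^2_\mu$.*

*ii) For $\sigma\in L^1_\mu(\mathbb R^n;\mathbb S^n)$ the following are equivalent:*

- *a) $\sigma\in S_\mu$ a.e.;*
- *b) $\operatorname{div}(\sigma\mu+g\,dx)=0$ for some $g\in L^1(\mathbb R^n;\mathbb S^n)$;*
- *c) $\int\sigma:e(u_h)\,d\mu\to0$ for every wrinkling sequence.*

*Proof.* i) We may assume $\|z\|_\infty=1$. Fix $\varepsilon>0$ and suppose that $z$ is not in the $L^2_\mu$ closure of the convex set
$$\{e(u):\ u\in\mathcal D,\ \|u\|_\infty\le\varepsilon,\ \|e(u)\|_\infty\le1\}.$$
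Then there is $\sigma\in L^2_\mu$ such that $\int\sigma:z\,d\mu$ exceeds the supremum $s$ of $\int\sigma:e(u)\,d\mu$ over this set. By the Hahn–Banach and Riesz theorems there are measures $\kappa,F$ with $\|\kappa\|+\varepsilon\|F\|\le s$ and
$$\int\sigma:e(u)\,d\mu=\int e(u):d\kappa+\int u\cdot dF\qquad(u\in\mathcal D).$$
So $\sigma\mu-\kappa$ is a stress measure, and $\sigma-d\kappa/d\mu$ is orthogonal to $z$. This gives $\int\sigma:z\,d\mu\le\|\kappa\|\le s$, a contradiction.

ii) Assume a). Let $\mathcal N$ be the closure of the stress measures in total variation. It is stable under multiplication by test functions, hence by bounded Borel functions, so it contains each $\sigma_i\mu$. Since $\sigma$ is an $L^1_\mu$ limit of finite combinations of the $\sigma_i$ with bounded Borel coefficients, $\sigma\mu\in\mathcal N$. Thus $\sigma\mu$ is the sum of an absolutely convergent series of stress measures.

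For a stress measure $\lambda$, formulas (2.1) and (3.1) give
$$\int e(u):d\lambda=\int e(u_t):d\lambda-\int_0^t\!\!\int\partial_su_s\cdot dF\,ds=\int g_\lambda:e(u)\,dx,$$
where $\|g_\lambda\|_{L^1}\le\|\lambda\|+Ct\|F\|$. This is at most $2\|\lambda\|$ for small $t$. Summing over the series yields b).

Next, b) implies c), because $e(u_h)\to0$ weakly* in $L^\infty(\mathbb R^n)$. Finally, assume c). Let $z$ be the component of $\sigma$ orthogonal to $S_\mu$, normalized to unit length where it is not zero. By i) we get $\int\sigma:z\,d\mu=0$, which is a). ∎

**Charts.** Write $y=(y',y'')\in\mathbb R^k\times\mathbb R^{n-k}$. A *chart* is a map $f\in W^{1,k+1}(B;\mathbb R^{n-k})$ on a ball $B\subset\mathbb R^k$. We set $G(x)=(x,f(x))$ and $\gamma=G_\#(\mathcal L^k\llcorner B)$. Such a map is continuous and a.e. differentiable. Its graph is rectifiable, and $\gamma$ has the same null sets as $\mathcal H^k$ on the graph [17].

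Up to a null set, every rectifiable set is covered by countably many rotated graphs of Lipschitz charts. We extend Lipschitz charts to all of $\mathbb R^k$. We also put
$$\beta_f(x,r):=\min_{L\text{ affine}}\frac1{r^{k+1}}\int_{B(x,r)}|f-L|\,dy,$$
which is bounded when $f$ is Lipschitz.

The following refinement of Lebesgue's differentiation theorem allows us to replace a measure by its density at a point, at the cost of a small relative error and a Dini remainder. The remainder is an integral of Marcinkiewicz [19, Ch. I].

**Lemma 3.2.** *Let $\mu\ll\mathcal H^k\llcorner E$ be a finite positive measure, with $E$ $k$-rectifiable. Let $m$ be a finite vector measure on $\mathbb R^n$ and $a=dm/d\mu$. For $\mu$-a.e. $p$ and every $\delta>0$ there is a Dini function $\omega$ such that*
$$\int g\,d|m-a(p)\mu|\le\delta\int g\,d\mu+r^{k+1}\omega(r)\tag{3.2}$$
*for all small $r$ and all $1$-Lipschitz $g\ge0$ that vanish outside $B(p,r)$.*

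*Proof.* Fix a Lipschitz chart and let $\Lambda=\operatorname{Lip}G$.

*Step 1.* Let $m\ge0$ be a finite measure and $\eta>0$. We claim that, at $\gamma$-a.e. $p$ where $dm/d\gamma<\eta$, there is a Dini function $\omega$ with
$$\int g\,dm\le(1+6^k)\,\eta\int g\,d\gamma+r^{k+1}\omega(r)\tag{3.3}$$
for $r$ and $g$ as in the statement.

Put $h(y)=|y''-f(y')|$, and let $m_j$ be the projection on $\mathbb R^k$ of $m\llcorner\{h<1/j\}$. On $B$ the Lebesgue densities of the $m_j$ decrease a.e. to $(dm/d\gamma)\circ G$. It is therefore enough to consider $p=G(x)$ with $x\in B$ in one of the compact sets
$$K=\{x:\ |x|\le j,\ \ m_j(B(x,s))\le\eta|B(x,s)|\text{ for all }s\le1/j\}.$$
Let $d=\operatorname{dist}(\cdot,K)$ and $\tilde g=g\circ G$. Since $g(y)\le\tilde g(y')+h(y)$, for small $r$ we have
$$\int g\,dm\le\int\tilde g\,dm_j+\int_{B(p,r)}h\,dm.$$

On $K$ we have $m_j\le\eta\mathcal L^k$. For $y\in B(x,r)\setminus K$, the value $\tilde g(y)$ is at most the mean of $\tilde g+\Lambda d$ over $B(y,d(y)/2)$. If a point $z$ lies in this ball, then $d(y)/2>d(z)/3$ and $|y-z^*|<2d(z)$, where $z^*$ is a point of $K$ nearest to $z$. Fubini's theorem and the definition of $K$ give, for $4r\le1/j$,
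$$\int_{\mathbb R^k\setminus K}\tilde g\,dm_j\le6^k\eta\int_{B(x,2r)}(\tilde g+\Lambda d)\,dz.$$
This is (3.3), with
$$r^{k+1}\omega(x,r)=\int_{B(G(x),r)}h\,dm+C\int_{B(x,2r)}d\,dz.$$

For $x\in K$, the integrands satisfy $h\le Cr$ and $d\le2r$ on the respective balls. Using Fubini's theorem again,
$$\int_K\int_0^1\omega(x,r)\,\frac{dr}r\,dx\le C\int_{\{h>0\}}h\int_{h/C}^\infty\frac{dr}{r^2}\,dm+C\int_{\{0<d<2\}}d\int_{d/2}^\infty\frac{dr}{r^2}\,dz<\infty.$$
So $\omega(x,\cdot)$ is Dini for a.e. $x\in K$, and the claim follows.

*Step 2.* Let $\theta=d\mu/d\gamma$, which is positive $\mu$-a.e. on the graph. Apply Step 1 to the measures $|m-a_0\mu|$ and $|\mu-\theta_0\gamma|$, for all rational $a_0,\theta_0,\eta$. At a typical point $p$, take $\eta$ with $(1+6^k)\eta<\theta(p)/4$. Choose $a_0$ and $\theta_0>\theta(p)/2$ so that $|a_0-a(p)|<\eta$ and both measures have density less than $\eta$ at $p$.

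For the second measure, (3.3) gives
$$\int g\,d\gamma\le\frac4{\theta(p)}\Big(\int g\,d\mu+r^{k+1}\omega(r)\Big).$$
Insert this in (3.3) for the first measure, and use $|m-a(p)\mu|\le|m-a_0\mu|+\eta\mu$. For $\eta$ small enough we obtain (3.2). ∎

**Lemma 3.3.** *Let $f$ be a Lipschitz chart. For a.e. $x\in B$ with $G(x)\in E$, we have $J_E(G(x))<\infty$ if and only if $\beta_f(x,\cdot)$ is Dini.*

*Proof.* Define $\beta_\gamma$ as in (2.2), with $\gamma$ in place of $\mathcal H^k\llcorner E$, and let $p=G(x)$. Take an optimal plane $P$ for $\beta_\gamma(p,2r)$; we may assume that it meets $\overline{B(p,2r)}$. Let $\chi$ be a $1/r$-Lipschitz cut-off between $B(p,r)$ and $B(p,2r)$. Then $\chi\operatorname{dist}(\cdot,P)$ is $5$-Lipschitz, and Lemma 3.2 yields
$$\beta_E(p,r)\le C_p\,\beta_\gamma(p,2r)+\omega(r)$$
with $\omega$ Dini. The same holds with the two measures exchanged.

Clearly $\beta_\gamma(p,r)\le\beta_f(x,r)$. If $f$ is differentiable at $x$, the directions of the optimal planes for $\beta_\gamma(p,r)$ converge to the tangent plane as $r\to0$. For small $r$ these planes are thus graphs of affine maps with bounded slope, and $\beta_f(x,r)\le C\beta_\gamma(p,Cr)$. ∎

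**Neighbourhoods of compact sets.** Let $f$ be Lipschitz and $K_0\subset B$ compact. Up to a null set, $K_0$ is a countable union of compact sets $K$ on which its density is uniform, in the sense that $|K_0\cap B(x,r)|\ge\frac12|B(x,r)|$ for all $x\in K$ and $r\le r_K$. For such a set put $U_r=\{\operatorname{dist}(\cdot,K)<r\}$. Then
$$b(r):=\int_{U_r}\beta_f(y,r)\,dy\le C_k\int_{K_0\cap U_r}\beta_f(x,3r)\,dx\qquad(r\le r_K).\tag{3.4}$$
Indeed, for $y\in U_r$ pick $y^*\in K$ with $|y-y^*|<r$. Average the inequality $\beta_f(y,r)\le3^{k+1}\beta_f(x,3r)$ over $x\in K_0\cap B(y^*,r)$, and integrate in $y$.

By Fubini's theorem we also have, for $0<s<t$,
$$\int_0^1|U_{tr}\setminus U_{sr}|\,\frac{dr}r\le|U_t|\log\frac ts.\tag{3.5}$$

## 4. The Dini condition and the proof of the alternative.

**Tangential stresses.** The inclusion $S_E\subset\mathbb S(T_pE)$ follows from the blow-up argument of [5, Lemma 2.3], which we recall. Let $\lambda$ be a stress measure with density $\sigma$ on $E$. At $\mathcal H^k$-a.e. $p\in E$ we have $|F|(B(p,r))=O(r^k)$, and the blow-ups of $\lambda$, normalized by $r^{-k}$, converge to $\sigma(p)\mathcal H^k\llcorner T_pE$. Their divergences have locally mass $O(r)$. The limit is therefore divergence free, which means that $\sigma(p)$ vanishes on $(T_pE)^\perp$.

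In a chart we may consequently write
$$\frac{d\lambda}{d\gamma}(G(x))=DG(x)\,\xi(x)\,DG(x)^T,\tag{4.1}$$
where $\xi(x)\in\mathbb S^k$ is the upper left block of the density. We denote by $S_f(x)$ the space of upper left blocks of elements of $S_\gamma(G(x))$.

**Proof of Theorem 2.1 i).** We work in a Lipschitz chart. By Lemma 3.3 it suffices to consider a compact set $K_0$ with $\int_{K_0}\int_0^1\beta_f\,\frac{dr}r\,dx<\infty$, and a subset $K$ as in (3.4). Then $b$ is Dini. We fix $\xi\in\mathbb S^k$ and show that $\xi\in S_f$ a.e. on $K$.

Let $f_t$ be a radial mollification of $f$ at scale $t$, and $G_t(x)=(x,f_t(x))$. Mollification preserves affine maps, so
$$|DG_t|\le C,\qquad |D^2f_t|+|\partial_tDf_t|+\frac{|\partial_tf_t|}t\le C\,\frac{\beta_f(x,t)}t.$$
Let $\psi_t(x)=\psi(\operatorname{dist}(x,K)/t)$, where $\psi$ is Lipschitz, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $u\in\mathcal D$ with $\|e(u)\|_\infty\le1$, define
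$$\Phi_u(t)=\int\psi_t\,(DG_t\,\xi\,DG_t^T):e(u_t)(G_t)\,dx.$$
As $t\to0$ this converges to $\Phi_u(0):=\int_K(DG\,\xi\,DG^T):e(u)(G)\,dx$.

We differentiate in $t$. Since $|e(u_t)|\le1$ and $|De(u_t)|\le C/t$, the terms in which the derivative falls on $\psi_t$, $DG_t$ or $G_t$ are bounded by
$$\varepsilon(t):=\frac Ct\big(|U_t\setminus U_{t/2}|+b(t)\big).$$
With $v=\partial_tu_t$, the remaining term is
$$\sum_{i,j}\int\psi_t\,\xi_{ij}\,\partial_iG_t\cdot\partial_j(v\circ G_t)\,dx=-\sum_{i,j}\int\partial_j(\psi_t\,\xi_{ij}\,\partial_iG_t)\cdot v(G_t)\,dx.$$
By (3.1) it obeys the same bound. By (3.5), $\varepsilon$ is integrable near $0$, and it does not depend on $u$. Hence
$$|\Phi_u(0)|\le|\Phi_u(t)|+2\int_0^t\varepsilon(s)\,ds\le\frac Ct\|u\|_\infty+2\int_0^t\varepsilon(s)\,ds.$$
It follows that $\Phi_{u_h}(0)\to0$ for every wrinkling sequence. Proposition 3.1 concludes the proof. ∎

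**Balance of moments.** For the second assertion we measure, at each scale, how far a chart is from solving $\xi:D^2f=0$. Set
$$\alpha_\xi(x,r):=\sup_w\frac1{r^{k+1}}\Big|\int f\ \xi:D^2w\,dy\Big|,$$
where $w\in C_c^\infty(B(x,r))$ satisfies $|D^lw|\le r^{2-l}$ for $0\le l\le3$. The integral does not change if an affine map is subtracted from $f$, so $\alpha_\xi\le|\xi|\beta_f$. The next lemma improves this bound for the stresses that are actually carried.

**Lemma 4.1.** *Let $f$ be a chart, $\lambda$ a stress measure, and $\xi(x)$ as in (4.1). For a.e. $x\in B$ and every $\delta>0$, the function*
$$r\mapsto\big(\alpha_{\xi(x)}(x,r)-\delta\beta_f(x,r)\big)_+$$
*is Dini.*

*Proof.* Fix $x$ such that $f$ is differentiable at $x$, $|F|(B(p,r))=O(r^k)$ at $p=G(x)$, and Lemma 3.2 applies at $p$ to the pair $\lambda,\gamma$. Almost every $x$ has these properties. Constants below may depend on $x$, and $r$ is small.

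Choose $A\ge1$ with $|f(y)-f(x)|\le A|y-x|$ near $x$. Let $L$ be optimal for $\beta_f(x,r)$. Comparison with the constant $f(x)$ gives $|DL|\le C$ and $|L(x)-f(x)|\le Cr$.

Let $w$ be admissible and let $q\in\mathbb R^{n-k}$ be a unit vector. Fix $\chi\in C_c^\infty(\mathbb R^{n-k})$ with $\chi=1$ on $B(0,2)$, and define
$$\ell(y)=q\cdot(y''-L(y')),\qquad W(y)=w(y')\,\chi\Big(\frac{y''-f(x)}{Ar}\Big),\qquad u=W\nabla\ell-\ell\,\nabla W.$$
This is a bending displacement of Kirchhoff–Love type. As $\ell$ is affine,
$$e(u)=-\ell\,D^2W.$$
The field $u$ is supported in $B(p,Cr)$, it satisfies $|u|\le Cr^2$, and $e(u)$ is $C$-Lipschitz.

On the graph, $D^2W$ reduces to its upper left block $D^2w$. With $\sigma=d\lambda/d\gamma$ we get
$$\int e(u):\sigma(p)\,d\gamma=-q\cdot\int(f-L)\ \xi(x):D^2w\,dy,\qquad\int|e(u)|\,d\gamma\le r^{k+1}\beta_f(x,r).$$
By (2.1), $|\int e(u):d\lambda|\le Cr^{k+2}$. Lemma 3.2, applied to $g=|e(u)|/C$, gives
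$$\Big|\int e(u):d(\lambda-\sigma(p)\gamma)\Big|\le\delta\,r^{k+1}\beta_f(x,r)+Cr^{k+1}\omega(Cr).$$
Taking the supremum over $q$ and $w$, we find
$$\alpha_{\xi(x)}(x,r)\le\delta\beta_f(x,r)+C\omega(Cr)+Cr.\qquad∎$$

When the carried stresses have no common null direction, the equations $\xi:D^2f=0$ form an elliptic system. We use this in the following form.

**Lemma 4.2.** *Let $\xi_1,\dots,\xi_m\in\mathbb S^k$ and $M\ge m$ satisfy*
$$|\xi_a|\le M,\qquad\sum_a(\xi_a\nu\cdot\nu)^2\ge\frac1M\quad\text{for }|\nu|=1.\tag{4.2}$$
*Then, for every Lipschitz $f$, every $R\ge8$ and $0<\eta<1$,*
$$\beta_f(x,r)\le\frac{C_M}R\,\beta_f(x,Rr)+\frac{C\eta}{r^k}\int_{B(x,2r)}\beta_f(y,2\eta r)\,dy+C_{M,\eta,R}\sum_a\alpha_{\xi_a}(x,Rr).$$
*Besides the indicated parameters, the constants depend only on the dimensions and on the fixed mollifier.*

*Proof.* By scaling, take $x=0$ and $r=1$, and write $B_s=B(0,s)$. Subtracting an optimal affine map shows that
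$$\int_{B(y,\eta)}|f-f_\eta|\le2(2\eta)^{k+1}\beta_f(y,2\eta).$$
Integrate this over $y\in B_2$ and apply Taylor's formula to $f_\eta$. We obtain
$$\beta_f(0,1)\le C\eta\int_{B_2}\beta_f(y,2\eta)\,dy+C\sup_{B_1}|D^2f_\eta|.$$

Fix indices $i,j$, and define smooth kernels $H_a$ on $\mathbb R^k$ by
$$\widehat H_a(\zeta)=\widehat{\rho_\eta}(\zeta)\,\frac{\zeta_i\zeta_j\,(\xi_a\zeta\cdot\zeta)}{\sum_c(\xi_c\zeta\cdot\zeta)^2}.$$
Then $\sum_a\xi_a:D^2H_a=\partial_{ij}\rho_\eta$. The quotient is homogeneous of degree zero and smooth off the origin. Away from the origin, its inverse Fourier transform is therefore a smooth function homogeneous of degree $-k$. Hence $|D^lH_a(z)|\le C_{M,l}|z|^{-k-l}$ for $|z|\ge2$, uniformly in $\eta$. Moreover $\|D^lH_a\|_\infty\le C_{M,\eta,l}$.

Let $\chi_R$ be a standard cut-off between $B_{R/4}$ and $B_{R/2}$. Then
$$\partial_{ij}\rho_\eta=\sum_a\xi_a:D^2(\chi_RH_a)+h,\qquad|h|\le C_MR^{-k-2}\,1_{B_{R/2}}.$$
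Convolve this identity with $f-L$, where $L$ is optimal for $\beta_f(0,R)$. On $B_1$ we get
$$|\partial_{ij}f_\eta|\le C_{M,\eta,R}\sum_a\alpha_{\xi_a}(0,R)+\frac{C_M}R\,\beta_f(0,R).\qquad∎$$

**Proof of Theorem 2.1 ii).** We work in a Lipschitz chart. Let $\xi_a(x)$ be associated by (4.1) with the stress measures that define $S_\gamma$. Suppose that no vector $\nu$ as in ii) exists at $G(x)$. Since $DG(x)^T$ maps the tangent plane isomorphically onto $\mathbb R^k$, the quadratic forms $\xi_a(x)$ have no common zero on the unit sphere. By compactness, $\xi_1(x),\dots,\xi_m(x)$ satisfy (4.2) for some integers $m\le M$.

Fix $m$ and $M$, and let $Z$ be the set of such points $x$. By Lemma 3.3 we have to prove that $\beta_f(x,\cdot)$ is Dini for a.e. $x\in Z$.

The constants $R$, $\eta<1/6$ and $\delta$ will be chosen below, depending only on $M$ and the dimensions. Put
$$D(x,r)=\sum_{a\le m}\big(\alpha_{\xi_a(x)}(x,r)-\delta\beta_f(x,r)\big)_+.$$
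By Lemma 4.1, $Z$ is exhausted, up to a null set, by compact sets $K_0$ with $\int_{K_0}\int_0^1D\,\frac{dr}r\,dx<\infty$. Take $K\subset K_0$ as in (3.4), and apply Lemma 4.2 at scale $3r$ to the right hand side of (3.4). For small $r$ this gives
$$b(r)\le C_k\Big(\frac{C_M}R+M\delta\,C_{M,\eta,R}\Big)b(3Rr)+C\eta\int_{U_{7r}}\beta_f(y,6\eta r)\,dy+C'\int_{K_0}D(x,3Rr)\,dx.$$

Choose $R$ large and $\eta$ small, and then $\delta$ small, so that the first two coefficients are at most $1/4$. Since $\beta_f$ is bounded, the second integral is at most $b(6\eta r)+C|U_{7r}\setminus U_{6\eta r}|$. In view of (3.5), there is $r_0>0$ such that
$$b(r)\le\tfrac14b(3Rr)+\tfrac14b(6\eta r)+\omega(r)\qquad(r\le r_0),$$
with $\omega$ Dini.

The function $b$ is bounded on bounded intervals. Integration over $(s,r_0)$ therefore yields
$$\int_s^{r_0}b\,\frac{dr}r\le\frac12\int_s^{r_0}b\,\frac{dr}r+C,$$
with $C$ independent of $s$. So $b$ is Dini. As $K\subset U_r$, the function $\beta_f(x,\cdot)$ is Dini for a.e. $x\in K$. ∎

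## 5. Corrugated surfaces and a conjecture.

In this section $n=k+1$. We first show how to forbid finitely many directions.

**Lemma 5.1.** *Let $f_0\in C^\infty(\mathbb R^k)$. Let $\nu_1,\dots,\nu_m$ be unit vectors, $m\ge1$, extended to an $m$-periodic sequence. Put $r_j=2^{-j^2}$ and*
$$f(x)=f_0(x)+\sum_{j\ge J}\frac{r_j}j\cos\frac{\nu_j\cdot x}{r_j}.\tag{5.1}$$
*The series converges uniformly and in $W^{1,k+1}(B)$, and $S_f\subset V(\nu_1,\dots,\nu_m)$ a.e. in $B$.*

*Proof.* The gradient of the series splits into $m$ lacunary series, each in one variable $\nu_i\cdot x$, with square summable coefficients. Such series converge in every $L^p$ with $p<\infty$ [22, Ch. V, §8].

Fix $x$. For large $j$, the sum of $f_0$ and the terms of index less than $j$ has Hessian $O(1/r_{j-1})$ near $x$. The terms of index greater than $j$ add up to $O(r_{j+1})$. Hence on $B(x,2r_j)$, for some affine function $L$,
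$$f(y)=L(y)+\frac{r_j}j\cos\frac{\nu_j\cdot y}{r_j}+O(4^{-j}r_j).$$
For $r_j\le r\le2r_j$ it follows that $\beta_f(x,r)\le C/j$. Testing with
$$w(y)=c\,r_j^2\,\rho\Big(\frac{y-x}{r_j}\Big)\cos\frac{\nu_j\cdot y}{r_j}$$
and integrating by parts, we get in the same range of $r$
$$\alpha_\xi(x,r)\ge\frac{c'}j\,|\xi\nu_j\cdot\nu_j|-C|\xi|4^{-j}.$$

Suppose that $\xi\nu_i\cdot\nu_i\ne0$. For small $\delta$ we then have $\alpha_\xi-\delta\beta_f\ge c''/j$ on $[r_j,2r_j]$, for all large $j\equiv i\pmod m$. Its positive part is not Dini, and the conclusion follows from Lemma 4.1. ∎

**Proof of Theorem 2.2.** If $V=\mathbb S^k$, take $f=0$. Otherwise choose subspaces $V_N$, each defined by a finite nonempty set of directions, whose orthogonal projectors satisfy $|P_N-P|\le2^{-N}$, where $P$ is the projector onto $V$.

Let $z_1,\dots,z_d$ be an orthonormal basis of $V^\perp$, and put $z_a^N=(I-P_N)z_a$. We regard these matrices as upper left blocks in $\mathbb S^{k+1}$, so that $z:(DG\,\xi\,DG^T)=z:\xi$.

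i) *Construction.* Start with $f^0=0$ and $\varepsilon_1=1/2$. Given a smooth $f^{N-1}$ and $\varepsilon_N>0$, let $\tilde f$ be the function (5.1) built from $f_0=f^{N-1}$ and the directions that define $V_N$. Take $J$ so large that every partial sum $f^N$ satisfies
$$\|f^N-f^{N-1}\|_{W^{1,k+1}(B)}+\big(1+\|D^2f^{N-1}\|_{L^\infty(B)}\big)\|f^N-f^{N-1}\|_\infty\le\varepsilon_N.\tag{5.2}$$

By Lemma 5.1, each $z_a^N$ is orthogonal to the stress bundle of the graph of $\tilde f$. Proposition 3.1 i) provides $u_a^N\in\mathcal D$ with $\|u_a^N\|_\infty\le2^{-N}$ and $\|e(u_a^N)\|_\infty\le1$ such that the inequalities
$$\int_B\big|e(u_a^N)(x,f(x))-z_a^N\big|\,dx<2^{-N}\qquad(1\le a\le d)\tag{5.3}$$
hold for $f=\tilde f$.

These inequalities persist under small uniform perturbations of $f$. We may thus fix a partial sum $f^N$, and a number $\varepsilon_{N+1}\le\varepsilon_N/2$, such that (5.3) holds whenever $\|f-f^N\|_\infty\le2\varepsilon_{N+1}$. By (5.2), the functions $f^N$ converge uniformly and in $W^{1,k+1}(B)$. Their limit $f$ satisfies (5.3) for every $N$.

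ii) *The inclusion $S_f\subset V$.* For each $a$, the sequence $(u_a^N)_N$ is a wrinkling sequence whose strains converge to $z_a$ in $L^1_\gamma$. By Proposition 3.1 ii), $\int\sigma:z_a\,d\gamma=0$ for every integrable section $\sigma$ of $S_\gamma$. Hence $z_a$ is orthogonal to $S_f$ a.e.

iii) *The inclusion $V\subset S_f$.* Fix $\xi\in V$ and $\varphi\in C_c^\infty(B)$, and put $\xi_N=P_N\xi$. Let $u\in\mathcal D$ satisfy $\|u\|_\infty\le1$ and $\|e(u)\|_\infty\le1$. For a chart $g$ with graph map $G_g$, and for $\zeta\in\mathbb S^k$, set
$$I(g,\zeta)=\int\varphi\,(DG_g\,\zeta\,DG_g^T):e(u)(G_g)\,dx+\int(DG_g\,\zeta\,\nabla\varphi)\cdot u(G_g)\,dx.\tag{5.4}$$
When $g$ is smooth, integration by parts gives
$$I(g,\zeta)=-\int\varphi\,(\zeta:D^2g)\,u_n(x,g(x))\,dx.\tag{5.5}$$

Since $\xi_N\in V_N$, we have $\xi_N:D^2f^N=\xi_N:D^2f^{N-1}$. Also $|\partial_nu_n|\le1$. Therefore (5.5) and (5.2) imply
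$$|I(f^N,\xi_N)-I(f^{N-1},\xi_N)|\le C2^{-N}.$$
The $f^N$ are bounded in $W^{1,2}(B)$, so (5.4) gives
$$|I(f^{N-1},\xi_N-\xi_{N-1})|\le C2^{-N}.$$
Moreover $I(f^N,\xi_N)\to I(f,\xi)$. Summing these estimates and using (5.5) once more,
$$|I(f,\xi)|\le C2^{-N}+|I(f^N,\xi_N)|\le C2^{-N}+C_N\|u\|_\infty,$$
with constants independent of $u$.

Thus $I(f,\xi)\to0$ along every wrinkling sequence. The second integral in (5.4) also tends to zero, and hence so does the first. By Proposition 3.1, $\varphi\,DG\,\xi\,DG^T$ is a section of $S_\gamma$. As $\varphi$ is arbitrary, $\xi\in S_f$ a.e. ∎

For $k\le2$, Theorems 2.1 and 2.2 describe the same family of subspaces. For $k\ge3$ we have only shown that each element of $\mathcal V_k$ occurs, and that at almost every point a proper subspace $S_f(x)$ lies in some $V(\nu)$. The construction above suggests that corrugations account for all the remaining cases, although we have no proof of this.

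**Conjecture:** *For every chart $f$ and a.e. $x$, the space $S_f(x)$ belongs to the smallest family of subspaces of $\mathbb S^k$ that contains $\mathbb S^k$ and all the $V(\nu)$, and is closed under intersections and limits.*
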